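\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Act}{\mathcal{F}}
\newcommand{\pre}{\operatorname{pre}}
\newcommand{\post}{\operatorname{post}}
\newcommand{\Alg}{\operatorname{Alg}}
\newcommand{\Next}{\operatorname{Next}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}
\title{Logics of Filter Bubbles under Repeated\\ Popularity-Based Feeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A feed may create a filter bubble only after many rounds, and only in some
populations. We study a logic of repeated feeds over all finite populations,
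in which a feed can compare the popularity of attitudes among similar agents.
Call a profile distance shallow if chains of distinct balls, each containing
the centre of the previous one up to changes in any fixed finite set of
attitudes, have bounded length. For every shallow distance and every finite
vocabulary, iteration has a reduction axiom and the logic is decidable. We
prove the converse for all continuous metrics and for all pseudometrics with
infinitely many distance-neutral atoms: if such a distance is not shallow,
the logic is not recursively axiomatizable. If, in addition, finitely many
attitudes suffice to separate a group, eventual bubble formation is
undecidable for one fixed feed.
\end{abstract}

\section{Introduction}

A claim that a feed does not create filter bubbles is a claim about every
audience and every number of rounds. Li and Yan (2026) give a logic in which
bubbles and personalized feeds can both be described. Agents have attitude
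profiles, a pseudometric $\delta$ compares profiles, and a feed changes the
distances by changing the attitudes. Their dynamic logic is complete and
decidable for a fixed set of named agents, finitely many attitudes, and
explicitly listed updates. We ask for which distances $\delta$ such a logic
still exists when the population is arbitrary and the feed runs indefinitely.

The feeds we consider can select content by its popularity among similar
users. Counting of this kind underlies threshold models (Granovetter 1978),
their dynamic logics (Baltag et al.\ 2019; Baccini and Christoff 2023), and
majority logic (Pacuit and Salame 2004). On unrestricted structures,
repetition is known to cause undecidability (Miller and Moss 2005; Kuusisto
and Reiter 2020). On a given directed network, convergence of majority
diffusion is PSPACE-complete (Chistikov et al.\ 2020). Those arguments are
free to design the network, whereas here it must come from a prescribed
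$\delta$. The closest classifications concern other questions. First-order
and monadic second-order logic coincide on a hereditary graph class exactly
when it has bounded shrub-depth (M\"ahlmann 2025), and locally tabular modal
logics satisfy a condition on paths (Shapirovsky and Shehtman 2016). Bounded
shrub-depth is known not to control counting logics (van Bergerem, Lange, and
Schweikardt 2026), and it is not the dividing line here.

The dividing line is a condition on balls, which we call \emph{shallowness}.
If $\delta$ is shallow and the vocabulary is finite, feeds can take a
population through only boundedly many states, however large it is. Iteration
then reduces to finitely many updates, and validity is decidable. Conversely,
suppose that $\delta$ is a continuous metric, or that infinitely many atoms
have no effect on distance. The second condition can be met by adding
bookkeeping atoms, such as a record of the items shown, to any profile space.
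If such a $\delta$ is not shallow, it supports arbitrarily long threshold
cascades, and one feed can use these to simulate a universal machine. The
logic then has no recursive axiomatization. Neither direction assumes that
$\delta$ is computable; accordingly, the decision procedure depends on
$\delta$ and on the vocabulary.

Section~2 defines the logic and shallowness. Section~3 proves decidability.
Section~4 proves the converse and states the resulting dichotomy,
Theorem~\ref{thm:main}. Section~5 applies it to particular distances,
including weighted Hamming distances, and Section~6 concludes.

\section{The logic of repeated feeds}

\subsection{Network models and attitude profiles}

Fix a grid $G=\{0,\frac1m,\ldots,1\}$, a countably infinite set $P$ of atoms,
a finite set $\Omega$ of nominals, and a pseudometric
$\delta:\wp(P)\times\wp(P)\to[0,1]$. Subsets of $P$ are called
\emph{profiles}.

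\begin{definition}[Network model]
A network model is a pair $M=(A,V)$, where $A$ is a finite nonempty set of
agents and $V:P\cup\Omega\to\wp(A)$ sends distinct nominals to distinct
singletons. Put $S_M(a)=\{p\in P:a\in V(p)\}$, and for $r\in G$ let
$a\sim_r b$ iff $\delta(S_M(a),S_M(b))\leq r$.
\end{definition}

These are the network models of Li and Yan (2026), except that $A$ varies and
agents may be unnamed. Several agents may have the same profile.

\subsection{Language and semantics}

Formulas are generated by
\[
\varphi::=p\mid i\mid\neg\varphi\mid(\varphi\land\varphi)\mid
(\varphi\succ_r\varphi)\mid[\Act]\varphi\mid[\Act^*]\varphi,
\]
where $p\in P$, $i\in\Omega$, $r\in G$, and $\Act$ is a feed model as defined
below. A formula is \emph{static} if it contains no feed model, and
\emph{star-free} if it contains no $[\Act^*]$. Atoms, nominals, and Boolean
connectives have their usual meaning, and
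\[
M,a\models\varphi\succ_r\psi\quad\text{iff}\quad
|\{b:a\sim_r b,\ M,b\models\varphi\}|>|\{b:a\sim_r b,\ M,b\models\psi\}|.
\]
The operators of Li and Yan are the abbreviations
$\langle r\rangle\varphi:=\varphi\succ_r\bot$,
$[r]\varphi:=\neg\langle r\rangle\neg\varphi$, and
$@_i\varphi:=\langle1\rangle(i\land\varphi)$. Note that $\langle1\rangle$
ranges over all agents.

\begin{definition}[Feed model]
Let $Q\subseteq P$ be finite. A feed model, or \emph{feed}, over $Q$ is a
triple $\Act=(E,\pre,\post)$ with $E$ finite, where $\pre(e)$ and
$\post(e,p)$, for $e\in E$ and $p\in Q$, are static formulas with atoms in
$Q$. The preconditions must be exhaustive and exclusive by propositional
logic. In the model $M\otimes\Act$, an atom $p\in Q$ holds at the agents
that satisfy
\[
\varphi^{\Act}_p:=\bigvee_{e\in E}\bigl(\pre(e)\land\post(e,p)\bigr)
\]
in $M$. The agents, their names, and the atoms outside $Q$ are unchanged.
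\end{definition}

Every simultaneous assignment of static formulas to finitely many atoms is
given by a feed, and we shall describe feeds in this way. Write
$M\otimes\Act^t$ for the result of $t$ rounds. The dynamic clauses are
\begin{align*}
M,a\models[\Act]\varphi&\quad\text{iff}\quad M\otimes\Act,a\models\varphi,\\
M,a\models[\Act^*]\varphi&\quad\text{iff}\quad
M\otimes\Act^t,a\models\varphi\text{ for all }t\geq0.
\end{align*}
Let $\Lang_Q$ consist of the formulas whose atoms lie in $Q$ and whose feeds
are over $Q$. A formula is \emph{valid} if it holds at every agent of every
network model for $\delta$.

For $\varnothing\ne I\subseteq\Omega$ and $\varepsilon<\eta$ in $G$, put
$f_I=\bigvee_{i\in I}i$. Li and Yan express a bubble and its formation by
\[
B_I^{\varepsilon,\eta}:=\bigwedge_{i\in I}@_i
\Bigl(\bigwedge_{j\in I}\langle\varepsilon\rangle j\land[\eta]f_I\Bigr),
\qquad
\mathbb F_{\Act}(I;\varepsilon,\eta):=
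\neg B_I^{\varepsilon,\eta}\land[\Act]B_I^{\varepsilon,\eta}.
\]
In our models, $B_I^{\varepsilon,\eta}$ says that the agents named in $I$ are
within $\varepsilon$ of each other and farther than $\eta$ from all other
agents, named or not. Thus
$[\Act^*]\neg\mathbb F_{\Act}(I;\varepsilon,\eta)$ says that the feed never
turns this group into a bubble.

\subsection{Chains of balls}

A \emph{ball} is a set $N_r(S)=\{T\subseteq P:\delta(S,T)\leq r\}$ with
$r\in G$. Balls are compared as sets, so one ball may have many centres. A
\emph{$Q$-variant} of $S$ is a profile that agrees with $S$ outside $Q$.
Feeds over $Q$ can move an agent only among the $Q$-variants of its profile.

\begin{definition}[Shallow distance]
A \emph{$Q$-chain} of length $n$ is a sequence $(S_1,r_1),\ldots,(S_n,r_n)$
such that the balls $N_t=N_{r_t}(S_t)$ are pairwise distinct and, for $t<n$,
the ball $N_{t+1}$ contains a $Q$-variant of $S_t$. The distance $\delta$ is
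\emph{shallow} if, for every finite $Q$, the lengths of $Q$-chains are
bounded.
\end{definition}

An atom $p$ is \emph{neutral} if $\delta(S,S\sd\{p\})=0$ for all $S$. By the
triangle inequality, changing finitely many neutral atoms changes no
distance. We call $\delta$ \emph{continuous} if for every $\theta>0$ there is
a finite $W\subseteq P$ such that profiles agreeing on $W$ are within
$\theta$ of each other. This is continuity for the product topology.

\begin{proposition}\label{prop:continuous}
A continuous metric is shallow iff it has only finitely many balls of each
positive radius in $G$.
\end{proposition}

\begin{proof}
Let $r>0$ and choose a finite $W$ such that profiles agreeing on $W$ are
within $r$. If there are infinitely many balls of radius $r$, infinitely many
have centres that agree on $W$. Any finite list of these is a
$\varnothing$-chain.

Conversely, suppose that there are $b$ balls of positive radius. Balls of
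radius $0$ are singletons. In a run of consecutive terms of radius $0$ in a
$Q$-chain, the centres are therefore distinct $Q$-variants of one another.
Hence a $Q$-chain has length at most $b+(b+1)2^{|Q|}$.
\end{proof}

\section{Repeated feeds over shallow distances}

\subsection{Local operations}

Let $X$ be a finite directed graph. An operation $f:\wp(X)^j\to\wp(X)$ is
\emph{local} if, for each vertex $v$, whether $v\in f(Y_1,\ldots,Y_j)$ is
determined by the intersections of $Y_1,\ldots,Y_j$ with
$\{v\}\cup\{u:u\to v\}$. The rule may differ from vertex to vertex.
Constants and Boolean operations are local. Given a list of operations, let
$\Alg(X)$ be the algebra of values of closed terms.

The next proof combines the argument that a finitely generated variety is
locally finite (Birkhoff 1935) with the vertex-deletion induction familiar
from tree-depth (Ne\v set\v ril and Ossona de Mendez 2012).

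\begin{lemma}\label{lem:local}
Suppose that $X$ carries at most $e$ local operations of arity at most $k$,
and that its simple directed paths have at most $\ell$ vertices. Then
$|\Alg(X)|$ is bounded by a function of $\ell,e,k$.
\end{lemma}

\begin{proof}
Call $C\subseteq X$ \emph{closed} if $u\to v\in C$ implies $u\in C$. The
operations induce local operations on a closed set $C$, and
$Y\mapsto Y\cap C$ is a homomorphism. There is a function $g$ such that
\[
\begin{gathered}
\text{if $X$ is covered by closed sets $C$ with $|\Alg(C)|\leq n$,}\\
\text{then $|\Alg(X)|\leq g(n,e,k)$.}
\end{gathered}\tag{$*$}
\]
Indeed, up to isomorphism there are finitely many algebras of size at most
$n$ in the given signature. Two closed terms that agree in all of them agree
on every set of the cover, and hence on $X$.

Let $X_v$ be the closed set of vertices from which $v$ is reachable,
including $v$. By $(*)$ it suffices to prove the following: if the simple
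paths ending at $v$ have at most $\ell$ vertices, then $|\Alg(X_v)|$ is at
most some $c(\ell,e,k)$. We use induction on $\ell$, for all graphs and all
$e$ simultaneously. If $\ell=1$, then $X_v=\{v\}$ and the bound is $2$.

For $\ell>1$, let $X'$ be the graph induced on $X_v\setminus\{v\}$. Replace
each $j$-ary operation by $2^j$ operations on $X'$, obtained by fixing for
each argument whether it contains $v$ and deleting $v$ from the result. These
operations are local. By induction on terms, $Y\in\Alg(X_v)$ implies
$Y\setminus\{v\}\in\Alg(X')$. The graph $X'$ is covered by its closed sets
$X'_u$ with $u\in X'$ and $u\to v$. A simple path of $X'$ ending at such a
$u$ extends to $v$, so it has at most $\ell-1$ vertices. The induction
hypothesis and $(*)$ give
\[
|\Alg(X_v)|\leq2\,g\bigl(c(\ell-1,2^ke,k),\,2^ke,\,k\bigr).\qedhere
\]
\end{proof}

\subsection{Reduction and decidability}

\begin{theorem}\label{thm:positive}
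Let $\delta$ be shallow and let $Q$ be finite.
\begin{enumerate}
\item There is a number $T$ such that, from any network model, at most $T$
models are reachable by sequences of feeds over $Q$.
\item For every feed $\Act$ over $Q$, the following scheme is valid:
\begin{equation}\label{eq:star}
[\Act^*]\varphi\leftrightarrow\bigwedge_{t<T}[\Act]^t\varphi.
\end{equation}
\item $\Lang_Q$ has finitely many formulas up to equivalence. Its validity
problem is decidable, and it has a sound and strongly complete recursive
axiomatization.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $L$ bound the lengths of $Q$-chains, and let $M=(A,V)$ be a model. Define
a bipartite directed graph $X_M$. Its vertices are the agents and the balls
centred at $Q$-variants of their profiles. For an agent $a$ and a ball $N$,
put
\begin{align*}
a\to N&\quad\text{iff}\quad N\text{ contains a $Q$-variant of }S_M(a),\\
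N\to a&\quad\text{iff}\quad N=N_r(S)\text{ for some $r\in G$ and some
$Q$-variant $S$ of }S_M(a).
\end{align*}
The balls on a simple path form a $Q$-chain: for each ball but the last, take
the centre and radius given by the edge that leaves it. So simple paths have
at most $2L+1$ vertices.

A tuple $\bar Y=(Y_p)_{p\in Q}$ of subsets of $X_M$ determines a model
$M_{\bar Y}$ with the agents and names of $M$, in which $a$ has the profile
$S_{\bar Y}(a)=(S_M(a)\setminus Q)\cup\{p\in Q:a\in Y_p\}$. Equip $X_M$ with
intersection, difference, the constants $A$, $V(p)$ and $V(i)$ for $p\in Q$
and $i\in\Omega$, and the operations
\begin{align*}
\operatorname{poll}(\bar Y,U,U')&=\bigl\{N:
|\{a\in A\cap U:S_{\bar Y}(a)\in N\}|>
|\{a\in A\cap U':S_{\bar Y}(a)\in N\}|\bigr\},\\
\operatorname{read}_r(\bar Y,U)&=\{a\in A:N_r(S_{\bar Y}(a))\in U\}
\qquad(r\in G).
\end{align*}
All of these are local, and the signature does not depend on $M$. By
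Lemma~\ref{lem:local}, $|\Alg(X_M)|\leq n$ for some $n$ independent of $M$.

For each star-free $\varphi\in\Lang_Q$ we can compute a term
$\widehat\varphi(\bar Y)$, independent of $M$, whose value is the extension
of $\varphi$ in $M_{\bar Y}$. Atoms give the variables $Y_p$, nominals give
constants, conjunction is intersection, and negation is complement relative
to $A$. The terms for $\varphi\succ_r\psi$ and $[\Act]\varphi$ are,
respectively,
\[
\operatorname{read}_r\bigl(\bar Y,\operatorname{poll}
(\bar Y,\widehat\varphi(\bar Y),\widehat\psi(\bar Y))\bigr)
\qquad\text{and}\qquad
\widehat\varphi\bigl((\widehat{\varphi^{\Act}_p}(\bar Y))_{p\in Q}\bigr).
\]
It follows that every model reachable from $M$ is $M_{\bar Y}$ for a tuple
from $\Alg(X_M)$. This proves (1) with $T=n^{|Q|}$. An orbit of $\Act$ has at
most $T$ members, all of which occur before round $T$. This proves (2).

By \eqref{eq:star}, we can compute from any formula in $\Lang_Q$ an
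equivalent star-free formula. Substituting the constants $V(p)$ for $\bar Y$
in its term gives a closed term for its extension. The algebras $\Alg(X_M)$
fall into finitely many isomorphism types; fix a list of them. Two formulas
are equivalent iff their closed terms agree in each algebra on the list, and
a formula is valid iff its term equals the constant $A$ in each. So there are
finitely many equivalence classes, and validity is decidable. Every set of
premises is equivalent to a finite subset. Hence the decidable set of
validities, with modus ponens, is strongly complete for local consequence.
\end{proof}

Only the locality of $\operatorname{poll}$ was used. The theorem therefore
remains true if we add finitely many other tests on the numbers of agents in
a ball that satisfy given formulas, for example fixed proportional
thresholds.

\section{Repeated feeds over distances with long chains}

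\subsection{Independent chains}

To turn a chain into a cascade, we need to prescribe the initial balance of
opinion in each of its balls. Call a family of balls \emph{independent} if
their characteristic functions are linearly independent over $\mathbb Q$. The
Ramsey argument below adapts that of Galvin, Rival, and Sands (1982).

\begin{lemma}\label{lem:independent}
If there are arbitrarily long $Q$-chains, then there is a number $K$ for
which there are arbitrarily long $Q$-chains whose balls can be partitioned
into at most $K$ independent families.
\end{lemma}

\begin{proof}
In a chain, write $s\leadsto t$ if $s<t$ and $N_t$ contains a $Q$-variant of
$S_s$. A \emph{route} is a sequence of indices
$t_1\leadsto t_2\leadsto\cdots\leadsto t_n$. Every route gives a $Q$-chain.
Call a chain \emph{taut} if $s\leadsto t$ holds only for $t=s+1$. A shortest
route between two indices, within any given set of indices, is taut.

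In a taut chain, each $N_t$ with $t\geq2$ contains a $Q$-variant of
$S_{t-1}$ that lies in no later ball. So $N_2,N_3,\ldots$ are independent. If
there are arbitrarily long taut chains, we can take $K=1$.

Otherwise let $L$ bound the lengths of taut chains, and take a very long
chain. For $s<t$, fix a shortest route $R(s,t)$ from $s$ to $t$. It has at
most $L$ terms. Colour each quadruple $s<t<u<v$ by a pair $(i,j)$ such that
\[
(\text{the $i$th term of }R(s,t))\leadsto(\text{the $j$th term of }R(u,v)),
\]
or by \emph{none} if there is no such pair. There are at most $L^2+1$
colours. Ramsey's theorem gives a homogeneous set $h_1<\cdots<h_q$, with $q$
as large as we wish. Put $R_e=R(h_e,h_{e+1})$.

Suppose that the colour is \emph{none}. Take a shortest route from $h_1$ to
$h_q$ within the union of the $R_e$. No step leads from $R_e$ to $R_{e'}$
with $e'\geq e+2$. So this taut route has at least $q-1$ terms, which is
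impossible when $q>L+1$.

The colour is therefore a pair $(i,j)$. For $e=3,6,9,\ldots$ with
$e+4\leq q$, define a \emph{block} by following $R_e$ from its $j$th term to
its end, and then following $R_{e+1}$ up to its $i$th term. The blocks are
disjoint routes with at most $2L$ terms. By homogeneity, the last term of a
block is related by $\leadsto$ to the first term of every later block. Thus
every subsequence of the blocks concatenates to a route.

Keep a large set of blocks of equal length. A $d$-dimensional space of
rational-valued functions contains at most $2^d$ characteristic functions,
since its members are determined by their values at some $d$ points. So any
$n$ distinct balls include at least $\log_2n$ independent ones. For each of
the at most $2L$ positions in turn, pass to a subsequence of blocks whose
balls at that position are independent. The number of remaining blocks tends
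to infinity with $q$. This proves the lemma with $K=2L$.
\end{proof}

\subsection{Cascades and programs}

A \emph{cascade} is a finite set $C$ of \emph{workers} with a map
$\Next:\wp(C)\to\wp(C)$. Its stages are $Z_0=\varnothing$ and
$Z_{t+1}=Z_t\cup\Next(Z_t)$, and its \emph{length} is the least $t$ with
$Z_{t+1}=Z_t$.

A \emph{program} is a finite list of instructions on finitely many registers,
each holding a set of workers. An instruction may assign to a register a
combination of registers under $\varnothing,\cup,\cap,\setminus$; perform
$y:=\Next(z)$ for distinct registers $y,z$; jump according to whether a
register is empty; or halt. A cascade and initial register contents determine
a run.

We use either of two hypotheses:
\begin{itemize}
\item[(N)] $\delta$ has infinitely many neutral atoms and is not shallow;
\item[(C)] $\delta$ is continuous and has infinitely many balls of some
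positive radius in $G$.
\end{itemize}

\begin{lemma}[Simulation]\label{lem:simulation}
Assume (N) or (C). For every program there are a feed $\Act$ without nominals
and static formulas $\mathsf{init}$, $\mathsf{idle}$, and $\mathsf{at}_l$,
one for each instruction $l$, with the following properties.
\begin{enumerate}
\item The formulas $\mathsf{init}$ and $\mathsf{at}_l$ have the same truth
value at all agents of a model. Every model of $\mathsf{init}$ determines a
cascade and initial register contents, and repeating $\Act$ carries out the
resulting run. Each instruction $l$ takes a fixed positive number of rounds,
and $\mathsf{at}_l$ holds exactly when its execution begins.
\item During such a run, distances between the agents that initially satisfy
$\mathsf{idle}$ do not change.
\item There are arbitrarily long cascades that arise from models of
$\mathsf{init}$, with any prescribed initial register contents. In these
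models, the named agents and one unnamed agent can be taken to satisfy
$\mathsf{idle}$ and to have the same profile.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases a worker stores one bit for each register, and we write $z$
also for the formula defining the workers in register $z$. A \emph{control
state} records the current instruction and the round within it. The feed is a
case distinction on the control state. A Boolean assignment takes one round,
as does a jump, which tests $\langle1\rangle z$. At a halting instruction the
feed changes nothing. It remains to explain the storage and the instruction
$y:=\Next(z)$.

\smallskip\noindent\emph{Case (N).}
Choose a finite $Q_0$ with arbitrarily long $Q_0$-chains, and take $K$ from
Lemma~\ref{lem:independent}. Use finitely many neutral atoms outside $Q_0$ to
store at each agent the control state, the register bits, and a permanent
role. The roles are: worker of type $(\sigma,\tau,r,k)$, supporter of type
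$k$, opponent of type $k$, and idle. Here $\sigma,\tau\subseteq Q_0$,
$r\in G$, and $1\leq k\leq K$, and unused role codes count as idle. The
formula $\mathsf{init}$ says that everyone has the initial control state.

The instruction $y:=\Next(z)$ takes two rounds. First, each worker of type
$(\sigma,\tau,r,k)$ sets the $Q_0$-part of its profile to $\tau$ if it is in
$z$, and to $\sigma$ otherwise. Second, it sets its $y$-bit to the value of
\[
\neg z\land\bigl((z\lor\mathsf{supporter}_k)\succ_r\mathsf{opponent}_k\bigr).
\]
The result depends only on the content of $z$ and on data that never change.
This defines $\Next$ in every model of $\mathsf{init}$. Idle agents change
only neutral atoms, so (1) and (2) hold.

For (3), take a $Q_0$-chain of length $n$ and numbers $k_t\leq K$ such that
each family $\{N_t:k_t=k\}$ is independent. Choose a $Q_0$-variant
$S'_t\in N_{t+1}$ of $S_t$ for $t<n$, and put $S'_n=S_n$. Let
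$d_t=|\{s<t:S'_s\in N_t\}|$. By independence there are finitely supported
functions $w_k:\wp(P)\to\mathbb Q$ with
\[
\sum_{S\in N_t}w_{k_t}(S)=1-d_t\qquad(1\leq t\leq n).
\]
Let $q>0$ be a common denominator of their values. We specify profiles up to
the storage atoms, which affect no distance. Layer $t$ consists of $q$
workers with profile $S_t$ and type $(S_t\cap Q_0,S'_t\cap Q_0,r_t,k_t)$. At
each profile $S$, place $q|w_k(S)|$ supporters or opponents of type $k$,
according as $w_k(S)$ is positive or negative.

Suppose that $z$ consists of layers $1,\ldots,u$. At a worker in layer $t>u$,
the two sides of the comparison differ by
\[
q\bigl(|\{s\leq u:S'_s\in N_t\}|+1-d_t\bigr).
\]
For $t=u+1$ this equals $q$. For $t>u+1$ it is at most $0$, since $s=t-1$ is
counted in $d_t$ but not in the first term. So the cascade adds one layer at
a time and has length $n$. Adding idle agents does not affect it.

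\smallskip\noindent\emph{Case (C).}
Let $r>0$ be a radius with infinitely many balls, and choose a finite $W_0$
such that profiles agreeing on $W_0$ are within $r$. Let $W\supseteq W_0$ be
a finite set, large enough for the codes below; the number of codes depends
only on the program. Call $S\cap W$ the \emph{pattern} of $S$ and
$S\setminus W$ its \emph{background}. There are patterns $\sigma,\tau$ such
that the set of backgrounds
\[
J(x)=\{x'\subseteq P\setminus W:\delta(x\cup\sigma,x'\cup\tau)\leq r\}
\]
takes infinitely many values as $x$ ranges over backgrounds. Otherwise there
would be only finitely many balls of radius $r$. By the choice of $W_0$, the
patterns $\sigma$ and $\tau$ differ on $W_0$.

As \emph{codes}, use patterns other than $\sigma$ that agree with $\sigma$ on
$W_0$, leaving at least one unused. A worker code records a control state and
the register bits. A supporter code records only a control state. Agents with
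pattern $\tau$ are opponents, and agents whose pattern is neither a code nor
$\sigma$ nor $\tau$ are idle. Opponents and idle agents never change. The
formula $\mathsf{init}$ says that there is a supporter, that nobody has
pattern $\sigma$, and that all coded agents have the initial control state.
Supporters always keep a code, so every agent can read the control state from
them with $\langle1\rangle$.

To perform $y:=\Next(z)$, go through all values $\mu$ of the register bits,
spending two rounds on each. If the $z$-bit of $\mu$ is $1$, the workers with
bits $\mu$ clear their $y$-bit. Otherwise they take the pattern $\sigma$ in
the first round. In the second round, each agent with pattern $\sigma$
evaluates
\[
(z\lor\mathsf{supporter})\succ_r\mathsf{opponent}
\]
and takes the worker code for the next control state and the bits $\mu$, with
the result as its $y$-bit. No information is lost, since the control state
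determines $\mu$. A worker whose $y$-bit has changed may be treated again,
with the same result.

During each test, all supporters and members of $z$ agree with $\sigma$ on
$W_0$, so they are within $r$ of the testing agents. Let $b$ be the number of
supporters, and let $h(x)$ be the number of opponents with background in
$J(x)$. The instruction computes
\[
\Next(Z)=\{a\in C\setminus Z:|Z|+b>h(x_a)\},
\]
where $x_a$ is the background of $a$. This proves (1) and (2).

For (3), choose $x_1,\ldots,x_{n+1}$ with distinct sets $J(x_t)$, and finitely
many backgrounds $x'_1,x'_2,\ldots$ that distinguish these sets. Place $2^j$
opponents at $x'_j$. The numbers $h(x_t)$ are then distinct, and we may
assume that they increase with $t$. Take $h(x_1)+1$ supporters, and for
$t\leq n$ let layer $t$ consist of $h(x_{t+1})-h(x_t)$ workers with
background $x_t$. If $Z$ consists of the layers before $t$, then
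$|Z|+b=h(x_t)+1$, so $\Next(Z)$ is layer $t$. This is the cascade of
Granovetter (1978), and it has length $n$. Idle agents can again be added
freely.
\end{proof}

\subsection{Undecidability and bubble formation}

\begin{theorem}\label{thm:negative}
Assume (N) or (C). There is a finite $Q$ such that validity in $\Lang_Q$ is
$\Pi^0_1$-hard, and there is a feed over $Q$ for which scheme~\eqref{eq:star}
fails for every $T$.
\end{theorem}

\begin{proof}
Fix a Turing machine with a one-way binary tape that can recognize its first
cell. Say that it \emph{halts on $n$} if it halts when started at cell $n$ of
a blank tape. Choose the machine so that this property is
$\Sigma^0_1$-complete. For example, it may write $n$ in unary on its way to
the first cell and then act as a universal machine.

A program can use the nonempty sets $Z_t\setminus Z_{t-1}$ of a cascade as
tape cells. When the head is at cell $t$, registers $u$ and $v$ hold
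$Z_{t-1}$ and $Z_t$. Another register holds the union of the cells containing
$1$. Reading, writing, and recognizing the first cell need only Boolean
assignments and emptiness tests. To move right, perform $u:=v$ and
$v:=u\cup\Next(u)$, and enter an endless loop if $v=u$. To move left, save
$u$, clear $v$, and move right until $v$ equals the saved set.

Our program first clears $v$ and the tape. It then moves right until the
current cell meets a register $\mathsf{mark}$. It passes once through a dummy
instruction $\mathsf{go}$ and then simulates the machine. It reaches its only
halting instruction, $\mathsf{halt}$, when the machine halts.

Apply Lemma~\ref{lem:simulation}, and let $Q$ contain the atoms used. Each
pass through the initial loop takes the same number of rounds. So there are
integers $c_0$ and $c_1>0$ such that $\mathsf{go}$ is reached with the head
at cell $n$ iff it is reached at round $t_n=c_0+c_1n$. Put
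\[
\alpha_n:=\mathsf{init}\land[\Act]^{t_n}\mathsf{at}_{\mathsf{go}}.
\]
In any model of $\alpha_n$, the program follows the computation on $n$, and
loops forever if it runs out of cells. If the machine does not halt on $n$,
then
\begin{equation}\label{eq:safe}
\alpha_n\to[\Act^*]\neg\mathsf{at}_{\mathsf{halt}}
\end{equation}
is therefore valid. If it halts, take a cascade long enough for the
computation and let $\mathsf{mark}$ hold cell $n$. By
Lemma~\ref{lem:simulation}(3), this gives a countermodel to \eqref{eq:safe}.
So validity is $\Pi^0_1$-hard.

The machine halts on infinitely many $n$, and in the corresponding
countermodels $\mathsf{at}_{\mathsf{halt}}$ first holds after round $t_n$.
Hence no $T$ validates \eqref{eq:star} for
$\varphi=\neg\mathsf{at}_{\mathsf{halt}}$.
\end{proof}

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\delta$ be a continuous metric, or a pseudometric with infinitely many
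neutral atoms. The following are equivalent.
\begin{enumerate}
\item[(a)] $\delta$ is shallow.
\item[(b)] For every finite $Q$, the number of models reachable from a model
by feeds over $Q$ is bounded independently of the model.
\item[(c)] For every feed there is a $T$ for which scheme~\eqref{eq:star} is
valid.
\item[(d)] For every finite $Q$, validity in $\Lang_Q$ is decidable.
\item[(e)] For every finite $Q$, the validities of $\Lang_Q$ have a sound and
complete recursive axiomatization.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:positive}, (a) implies the other conditions. Also, (b)
implies (c), and (d) implies (e). If (a) fails, then (N) holds or, by
Proposition~\ref{prop:continuous}, (C) holds. Theorem~\ref{thm:negative} then
refutes (c). It also refutes (e), since a $\Pi^0_1$-hard set is not
recursively enumerable.
\end{proof}

To transfer undecidability to bubble formation, feeds must be able to
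separate a group at all. Call $\delta$ \emph{$\eta$-separating} if there are
a finite $W\subseteq P$ and $\pi,\pi'\subseteq W$ such that
$\delta(S,S')>\eta$ whenever $S\cap W=\pi$ and $S'\cap W=\pi'$. Every
continuous $\delta$ of diameter greater than $\eta$ is $\eta$-separating.

\begin{corollary}[Bubble formation]\label{cor:bubble}
Assume (N) or (C). Let $\varnothing\neq I\subseteq\Omega$, let
$\varepsilon<\eta$ in $G$, and let $\delta$ be $\eta$-separating. There are a
finite $Q$ and a single feed $\Act'$ over $Q$ such that it is $\Pi^0_1$-hard
to decide, for a star-free $\alpha\in\Lang_Q$, whether
\[
\models\alpha\to[(\Act')^*]\neg\mathbb F_{\Act'}(I;\varepsilon,\eta).
\]
\end{corollary}

\begin{proof}
Take $\Act$ and $\alpha_n$ from the proof of Theorem~\ref{thm:negative}, and
let $W,\pi,\pi'$ witness separation. Let $\Act'$ act as $\Act$ unless
$\mathsf{at}_{\mathsf{halt}}$ holds. In that case it sets the $W$-part of a
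profile to $\pi$ at the agents satisfying $f_I$, and to $\pi'$ elsewhere. Fix
$i\in I$ and put
\[
\alpha:=\alpha_n\land
@_i\bigl(\mathsf{idle}\land\langle0\rangle(\mathsf{idle}\land\neg f_I)\bigr).
\]
If the machine does not halt on $n$, then $\Act'$ always acts as $\Act$ from
a model of $\alpha$. The agent named $i$ stays at distance $0$ from an
outsider, so the group is never a bubble.

If the machine halts, take the countermodel to \eqref{eq:safe} with idle
agents as in Lemma~\ref{lem:simulation}(3). It satisfies $\alpha$. These idle
agents keep a common profile under $\Act$, because $\Act$ contains no
nominals. So the group is not a bubble when $\mathsf{at}_{\mathsf{halt}}$
first holds. One round later, its members still have a common profile and are
farther than $\eta$ from everyone else. Thus a bubble forms.
\end{proof}

\section{Particular profile distances}

In this section, \emph{decidable} means that validity in $\Lang_Q$ is
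decidable for each finite $Q$. A distance that depends on only finitely many
atoms has finitely many balls, so it is shallow. The finite profile spaces of
Li and Yan (2026) thus remain decidable with arbitrary populations,
popularity tests, and iteration. In contrast, let $P=\{p_1,p_2,\ldots\}$ and
read profiles as binary expansions of points in $[0,1]$ with the usual
distance. Then (C) holds for every $m\geq2$, and Corollary~\ref{cor:bubble}
applies for every $\eta<1$.

\subsection{Distances determined by disagreement}

Call $\delta$ \emph{invariant} if $\delta(S,S')$ depends only on $S\sd S'$.
Regard $\wp(P)$ as a group under $\sd$. Put $D_r=N_r(\varnothing)$, and let
$H_r$ be the subgroup of translations that preserve $D_r$. Then $D_r$ is a
union of cosets of $H_r$, including $H_r$ itself. Two profiles have the same
ball of radius $r$ iff they lie in the same coset of $H_r$.

\begin{proposition}\label{prop:invariant}
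An invariant $\delta$ is shallow iff, for each $r\in G$, the set $D_r$
consists of finitely many cosets of $H_r$.
\end{proposition}

\begin{proof}
If $D_r$ contains infinitely many cosets, we can repeatedly choose
$S_{t+1}\in N_r(S_t)$ in a coset not yet used. This gives arbitrarily long
$\varnothing$-chains.

For the converse, fix a finite $Q$ and let $K_r$ be the group generated by
$D_r$ and $\wp(Q)$. The quotient $K_r/H_r$ is finitely generated and all its
elements have order at most $2$, so it is finite. In a $Q$-chain with all
radii at most $r$, the centres lie in one coset of $K_r$. At most
$|K_r/H_r|$ terms therefore have radius exactly $r$. These terms cut the
chain into segments with smaller radii, and induction on $r\in G$ bounds its
length.
\end{proof}

\begin{corollary}[Weighted Hamming distance]\label{cor:hamming}
Let $\delta(S,S')=\sum_{p_n\in S\sd S'}w_n$, where all $w_n>0$ and
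$\sum_nw_n=1$. The logic is decidable iff no $r\in G$ with $0<r<1$ is the sum
of an infinite subseries of $\sum_nw_n$. Otherwise it is not recursively
axiomatizable, and Corollary~\ref{cor:bubble} applies for every $\eta<1$.
\end{corollary}

\begin{proof}
This is a continuous invariant metric of diameter $1$, and the sets $D_r$ and
$H_r$ are closed. If $D_r$ is open, membership in it depends on finitely many
atoms, so it has finitely many translates. If it has finitely many
translates, then $H_r$ has finite index, so $H_r$ and $D_r$ are open. Now
$Z\in D_r$ fails to be an interior point exactly when its weight is $r$ and
its complement is infinite. So there are infinitely many balls of radius $r$
iff $1-r$ is the sum of an infinite subseries. Since $G$ is closed under
$r\mapsto1-r$, Proposition~\ref{prop:continuous} and Theorem~\ref{thm:main}
give the result.
\end{proof}

For $w_n=2\cdot3^{-n}$, the subseries sums form the Cantor set. The logic is
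decidable for $m=2$ and $m=5$, and undecidable for $m=3$ and $m=4$. For
$w_n=2^{-n}$, it is undecidable for every $m\geq2$.

The last example also shows that popularity tests matter. For $w_n=2^{-n}$
and $m=2$, the ball $N_{1/2}(S)$ is the union of $\{S\sd\{p_1\}\}$ and the
set of profiles that agree with $S$ on $p_1$. The operator
$\langle\frac12\rangle$ can inspect these two parts separately. With the
parts in place of the ball, the proof of Theorem~\ref{thm:positive} applies
to the language whose only comparisons are the modalities $\langle r\rangle$.
A popularity test has to add the counts in the two parts, and this produces
the cascade.

Next consider the \emph{priority distance}
$\delta(S,S')=\sup\{w_p:p\in S\sd S'\}$, where $w_p\in[0,1]$ and
$\sup\varnothing=0$. Each $D_r$ is a subgroup, so this distance is shallow by
Proposition~\ref{prop:invariant}. Nested counters in the style of Stockmeyer
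(1974) show that the bound $T$ in Theorem~\ref{thm:positive} cannot be
elementary in $m$ and $|Q|$.

\begin{proposition}
Let $n_0=2$ and $n_{j+1}=2^{n_j}$. For a priority distance with infinitely
many atoms of each weight in $G$, some feed over $O(m)$ atoms has an orbit of
at least $n_m$ models.
\end{proposition}

\begin{proof}
The agents are the tuples $(v_0,\ldots,v_m)$ with $0\leq v_j<n_j$. For
$j\geq1$, represent each value of $v_j$ by its own atom of weight $j/m$. Two
agents are then within $j/m$ iff they agree on all coordinates after the
$j$th. The feed uses only neutral atoms. One of them marks the zero tuple.
For $j<m$, an atom $b_j$ holds iff bit number $v_j$ of $v_{j+1}$ is $1$.

Counter $j$ has value $s$ when an atom $h_j$ holds exactly at the agents with
$v_j=s$ and, if $j\geq1$, an atom $c_{j-1}$ holds exactly where bit number
$v_{j-1}$ of $s$ is $1$. All counters start at $0$. To increment counter $0$
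modulo $2$, negate $h_0$. To increment counter $j+1$ modulo $n_{j+1}$, run
counter $j$ through one full cycle. At each value, update the bit $c_j$ on
the agents satisfying $h_j$, keeping the carry in a common atom. Bits are
read with $\langle1\rangle$, and the cycle ends when $h_j$ again holds at the
zero tuple. Finally assign $h_{j+1}:=[j/m](c_j\leftrightarrow b_j)$.

Each routine occurs once in the text of the next, so $O(m)$ atoms store the
data and the control state. Repeatedly incrementing counter $m$ gives $n_m$
different extensions of $h_m$.
\end{proof}

\subsection{Fixed social graphs}

The dichotomy also covers influence along links that feeds cannot change. Let
$\Gamma$ be a nonempty countable graph. Choose a map from $\wp(P)$ onto its
vertices that is unaffected by changing finitely many atoms. Let
$\delta_\Gamma$ be $0$, $\frac12$, or $1$ according as the two images are
equal, adjacent, or neither, and take $m=2$. A network model then places
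finitely many agents on $\Gamma$, possibly several on a vertex.

\begin{corollary}
The logic of $\delta_\Gamma$ is decidable iff there is a bound on the lengths
of paths in $\Gamma$ whose vertices have pairwise distinct closed
neighbourhoods. Otherwise it is not recursively axiomatizable.
\end{corollary}

\begin{proof}
All atoms are neutral, so Theorem~\ref{thm:main} applies. Each such path is a
chain with radii $\frac12$. Conversely, a chain has at most one term of
radius $1$. On either side of it, a term of radius $0$ has the same vertex as
its predecessor, if it has one, and no two terms of radius $0$ are
consecutive. Deleting these terms leaves a path of the stated kind.
\end{proof}

The condition says that the finite subgraphs have bounded tree-depth once
vertices with equal closed neighbourhoods are identified. It holds for
disjoint unions of cliques and for forests of bounded height. It fails for
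the complete bipartite graph with two infinite sides, although the finite
induced subgraphs of that graph have shrub-depth one.

\section{Conclusion}

We determined when repeated popularity-based feeds over arbitrary finite
populations have a decidable logic, for all continuous metrics and all
pseudometrics with infinitely many neutral atoms. Bounded chains of balls
give a reduction axiom for iteration and decidability in each finite
vocabulary. Unbounded chains exclude every recursive axiomatization and, for
separating distances, make bubble formation undecidable. The positive half
holds for every pseudometric. The negative half was proved under (N) or (C)
and uses popularity tests. We have not classified the remaining
pseudometrics, or the language without these tests.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt\parsep0pt}
\item Baccini, E. and Z. Christoff (2023). Comparing social network dynamic
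operators. \emph{Proceedings of TARK 2023}. arXiv:2307.05055.
\item Baltag, A., Z. Christoff, R. K. Rendsvig, and S. Smets (2019). Dynamic
epistemic logics of diffusion and prediction in social networks.
\emph{Studia Logica} 107, 489--531.
\item van Bergerem, S., J. F. Lange, and N. Schweikardt (2026). Complexity of
clique-guarded first-order logic with counting. arXiv:2606.24848.
\item Birkhoff, G. (1935). On the structure of abstract algebras.
\emph{Proceedings of the Cambridge Philosophical Society} 31, 433--454.
\item Chistikov, D., G. Lisowski, M. Paterson, and P. Turrini (2020).
Convergence of opinion diffusion is PSPACE-complete.
\emph{Proceedings of AAAI 2020}.
\item Galvin, F., I. Rival, and B. Sands (1982). A Ramsey-type theorem for
traceable graphs. \emph{Journal of Combinatorial Theory, Series B} 33, 7--16.
\item Granovetter, M. (1978). Threshold models of collective behavior.
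\emph{American Journal of Sociology} 83, 1420--1443.
\item Kuusisto, A. and F. Reiter (2020). Emptiness problems for distributed
automata. \emph{Information and Computation} 272.
\item Li, L. and J. Yan (2026). Logics of filter bubbles. arXiv:2609.21565.
\item M\"ahlmann, N. (2025). Forbidden induced subgraphs for bounded
shrub-depth and the expressive power of MSO. arXiv:2501.13903.
\item Miller, J. S. and L. S. Moss (2005). The undecidability of iterated
modal relativization. \emph{Studia Logica} 79, 373--407.
\item Ne\v set\v ril, J. and P. Ossona de Mendez (2012).
\emph{Sparsity: Graphs, Structures, and Algorithms}. Springer.
\item Pacuit, E. and S. Salame (2004). Majority logic.
\emph{Proceedings of KR 2004}.
\item Shapirovsky, I. and V. Shehtman (2016). Local tabularity without
transitivity. \emph{Advances in Modal Logic} 11.
\item Stockmeyer, L. J. (1974). \emph{The Complexity of Decision Problems in
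Automata Theory and Logic}. PhD thesis, MIT.
\end{list}

\end{document}
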